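# Sequential Multipliers and the Oracle Complexity of Convex Programs without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint qualification, a minimizer of a convex program is characterized by a sequence of approximate multipliers, which may be unbounded. We show that the size of these multipliers governs the cost of solving the program. We treat cone-constrained programs over a bounded convex subset of a Hilbert space. The objective and each constraint have their own first-order oracle, Hölder smoothness and evaluation time, and only oracle calls are charged. We construct a level method that calls the oracles at unrelated frequencies and reduces the violation of every constraint at the rate that is optimal for that constraint alone. In infinite dimensions we prove matching lower bounds for computing the optimal value. For oracles working in parallel, they cover every growth of the multipliers, all Hölder exponents and randomized methods. For oracles called one at a time, they cover nondecreasing multiplier bounds, smooth data and deterministic methods, and the complexity is given by a weighted $\ell_{1/3}$ quasi-norm of the multipliers. The bounds match up to one initial call to each oracle and absolute constant factors in time and accuracy, for any number of constraints.

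**Key words:** sequential optimality conditions, $\epsilon$-subdifferentials, oracle complexity, level methods, gradient sliding, convex optimization.

## 1. Introduction

We study the cone-constrained convex program

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in C,\quad -g_i(x)\in S_i,\quad i=1,\dots,m.$$

Here $C$ is a closed convex subset, of diameter at most $R$, of a real Hilbert space $X$, and $S_i$ is a closed convex cone in a reflexive Banach space $Z_i$. The function $f:X\to\mathbb R$ is continuous and convex, and $g_i:X\to Z_i$ is continuous and $S_i$-convex. We assume that (P) is feasible, so that its optimal value $f_*$ is attained. No constraint qualification is imposed.

Write $g=(g_1,\dots,g_m)$. Jeyakumar, Wu, Lee and Dinh [6], following [5, 13], proved that a feasible point $a$ is a minimizer exactly when there are $\lambda_n\in\prod_i S_i^+$, $\varepsilon_n\to0$ and

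$$u_n\in\partial_{\varepsilon_n}f(a),\qquad v_n\in\partial_{\varepsilon_n}(\lambda_ng)(a),\qquad w_n\in N_C^{\varepsilon_n}(a)\tag{1.1}$$

with $u_n+v_n+w_n\to0$ weakly and $(\lambda_ng)(a)\to0$. One of their motives was the trouble that the failure of constraint qualifications causes for numerical methods. Their theorem leaves open what the sequences mean for computation. The components $\lambda_{n,i}$ may diverge at very different speeds, and one would like to know how much work each constraint then requires.

The complexity theory of (P) has mostly been developed for methods that evaluate all the functions together. For smooth programs with a Lagrange multiplier, Zhang and Lan [20] found the optimal number of such joint evaluations. Deng, Lan and Lin [2] gave parameter-free methods for Hölder smooth data. For simple bilevel programs, which generally have no multiplier, Zhang, Chen, Xu and Zhang [18] showed that zero-respecting methods cannot approximate $f_*$ at any uniform rate. Separate counts for the two terms of a sum are the subject of gradient sliding [9, 10], and versions with more terms or time scales appear in [7, 19]. Woodworth and Srebro [15] determined the complexity of sums whose terms share one smoothness constant. Convergence of asynchronous level methods is proved in [4].

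In this paper we determine the complexity of (P) from the sizes of the multipliers in (1.1). The result is simplest for smooth data. Put $g_0=f$. Suppose that the derivative of $g_i$ is $2H_i$-Lipschitz and that evaluating $g_i$ and its derivative takes time $\tau_i$. Consider the programs having, at each accuracy $\varepsilon$, an approximate multiplier with $\|\lambda_i\|\le\Lambda_i(\varepsilon)$. Here $\Lambda_0=1$, and the given bounds $\Lambda_i(\varepsilon)$ do not decrease as $\varepsilon\downarrow0$. If $X$ is infinite dimensional, the least time in which $f_*$ can be found to accuracy $\varepsilon$ on this class is

$$\frac R{\sqrt\varepsilon}\Big(\sum_{i=0}^m\tau_i^2\Lambda_i(\varepsilon)H_i\Big)^{1/2}\qquad\text{or}\qquad\frac R{\sqrt\varepsilon}\Big(\sum_{i=0}^m\big(\tau_i^2\Lambda_i(\varepsilon)H_i\big)^{1/3}\Big)^{3/2}.\tag{1.2}$$

The first expression applies to evaluations in parallel, with or without randomization (Theorem 4.1). The second applies to deterministic methods that make one evaluation at a time (Theorem 4.2). Both hold up to one initial evaluation of each function and absolute constant factors in the time and in $\varepsilon$. Theorem 4.1 also allows any mixture of nonsmooth and Hölder smooth constraints, and any family of multiplier bounds. Only evaluations are charged, and we make no claim about arithmetic cost.

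To our knowledge these characterizations are new even when a Lagrange multiplier exists. For $\tau_i=1$, the second expression in (1.2) never exceeds the cost $(m+1)R(\sum_i\Lambda_iH_i/\varepsilon)^{1/2}$ of joint evaluations, and it can be smaller by a factor of nearly $m+1$.

Both upper bounds come from one method. It builds on the level method [11] and its accelerated forms [1, 8]. The new feature is that each oracle samples a common trajectory on its own time grid. There are no nested loops, and the constants do not depend on $m$. The parallel lower bound places the smoothed maxima of [3, 12] at all time scales on one hidden vector, in a model with delays of the kind used in [14, 16]. The serial lower bound uses, as [15] does, an adversary that adapts to the order of the calls. Its main ingredient is an inequality for step functions, proved with the Hardy–Littlewood maximal function.

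Section 2 fixes the model and proves the auxiliary results. Section 3 presents the method and shows that it can also compute approximate multipliers. Section 4 contains the complexity characterizations, two examples and an application to conic-convex programs.

## 2. Preliminaries

We use the notation of [6]. Thus $S^+$ is the dual cone of $S$, $\partial_\varepsilon$ is the $\varepsilon$-subdifferential, $N_C^\varepsilon=\partial_\varepsilon\delta_C$, and $\lambda g=\sum_{i\ge1}\lambda_i\circ g_i$. For $i\ge1$ let

$$d_i(\zeta)=\operatorname{dist}(-\zeta,S_i)=\max\{\lambda(\zeta):\lambda\in S_i^+,\ \|\lambda\|\le1\},\qquad V_i(x)=d_i(g_i(x)).$$

The function $d_i$ is convex, 1-Lipschitz and nondecreasing in the order of $S_i$. The number $V_i(x)$ is the *violation* of constraint $i$.

Put $g_0=f$, $Z_0=\mathbb R$ and $S_0=\mathbb R_+$. Fix $m\ge1$, $R>0$ and, for $0\le i\le m$, numbers $H_i>0$, $\nu_i\in[0,1]$ and $\tau_i>0$. Called at $y\in X$, *oracle $i$* returns a continuous affine map $\ell_i(y;\cdot):X\to Z_i$ such that

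$$g_i(x)-\ell_i(y;x)\in S_i,\qquad\|g_i(x)-\ell_i(y;x)\|\le H_i\|x-y\|^{1+\nu_i}\qquad(x\in X).\tag{2.1}$$

Examples are the linearization of an $S_i$-convex map with $\nu_i$-Hölder derivative and, for $\nu_i=0$, a subgradient linearization of a Lipschitz convex function. Let $\tau_{\min},\tau_{\max},\tau_{\rm sum}$ be the minimum, maximum and sum of $\tau_0,\dots,\tau_m$. Define

$$p_i=\frac{1+3\nu_i}2,\qquad e_i(T)=H_iR^{1+\nu_i}\Big(\frac{\tau_i}T\Big)^{p_i}\qquad(T>0).$$

Up to a constant, $e_i(T)$ is the classical optimal error for minimizing one such function with $T/\tau_i$ calls [3, 12].

A *method* knows $C$, the cones and the constants, and learns about $g_0,\dots,g_m$ only through calls. A call to oracle $i$ made at time $s$ is answered at time $s+\tau_i$. All other computation is free. A *parallel* method may have any finite number of calls pending, and a *serial* method at most one. A *randomized* method also uses a random seed. The rules of a method are measurable, are defined for all conceivable answers, and produce finitely many calls in bounded time.

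A method is *$\varepsilon$-accurate in time $T$* on a class of programs if, on each of them, with probability at least $2/3$ it returns by time $T$ a number $\alpha$ with $\alpha\le f_*\le\alpha+\varepsilon$. A point $x$ with $|f(x)-f_*|\le\varepsilon/2$ yields such a number after one more call. Our lower bounds therefore apply to the computation of such points as well.

For $\eta\ge0$, we call $\lambda\in\prod_{i\ge1}S_i^+$ an *$\eta$-multiplier* of (P) if

$$f(x)+(\lambda g)(x)\ge f_*-\eta\qquad(x\in C).\tag{2.2}$$

The next proposition identifies these with the multipliers in (1.1).

PROPOSITION 2.1. *Let $a$ be a minimizer of (P).*

(i) *If $\lambda\in\prod_iS_i^+$, $u\in\partial_\varepsilon f(a)$, $v\in\partial_\varepsilon(\lambda g)(a)$ and $w\in N^\varepsilon_C(a)$, then $\lambda$ is an $\eta$-multiplier with $\eta=3\varepsilon+|(\lambda g)(a)|+R\|u+v+w\|$.*

(ii) *If $\lambda$ is an $\eta$-multiplier, then $|(\lambda g)(a)|\le\eta$, and there are such $u,v,w$ with $\varepsilon=\eta$ and $u+v+w=0$.*

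(iii) *An $\eta$-multiplier exists for every $\eta>0$.*

*Proof.* For (i), add the three defining inequalities. For (ii), (2.2) gives $-\eta\le(\lambda g)(a)\le0$ and $0\in\partial_\eta(f+\lambda g+\delta_C)(a)$. The exact sum rule for $\varepsilon$-subdifferentials [17] applies because $f$ and $\lambda g$ are continuous.

For (iii), fix $\varepsilon>0$. The quadruples in (i) with $|(\lambda g)(a)|\le\varepsilon$ form a convex set. By (1.1), which is [6, Theorem 3.2], zero lies in the weak closure of the corresponding sums $u+v+w$. It therefore lies in their norm closure, and (i) applies. □

If $C$ is unbounded but a ball containing a minimizer is known, we may intersect $C$ with this ball. The inclusions (1.1) are preserved. In this way programs with a duality gap are also covered.

Define

$$E_P(T)=e_0(T)+\inf\Big\{\eta+\sum_{i=1}^m\|\lambda_i\|e_i(T):\ \lambda\text{ is an }\eta\text{-multiplier of (P)}\Big\}.$$

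LEMMA 2.1. *The function $E_P$ is nonincreasing, tends to $0$ at infinity, and satisfies $E_P(\theta T)\le\theta^{-2}E_P(T)$ for $0<\theta\le1$. If $c\ge1$ and $x\in C$ has $V_i(x)\le c\,e_i(T)$ for all $i\ge1$, then*

$$f_*\le f(x)-e_0(T)+c\,E_P(T).\tag{2.3}$$

*Proof.* The first assertions follow from $0<p_i\le2$ and Proposition 2.1(iii). Inequality (2.3) follows from (2.2) and $\lambda_i(g_i(x))\le\|\lambda_i\|V_i(x)$. □

The two remaining lemmas are used only for the lower bounds. For $\kappa>0$, let $\psi_\kappa(x)=\min_y\{\psi(y)+\|y-x\|^2/(2\kappa)\}$ be the Moreau envelope of $\psi$.

LEMMA 2.2. *Let $\psi$ be convex and 1-Lipschitz on $X$. Then $\psi_\kappa$ is convex and differentiable, with the same infimum and minimizers as $\psi$. For $\nu\in[0,1]$,*

$$0\le\psi_\kappa(x)-\psi_\kappa(y)-\langle\nabla\psi_\kappa(y),x-y\rangle\le2\kappa^{-\nu}\|x-y\|^{1+\nu}.$$

*If two such functions agree on the closed ball $B(y,\kappa)$, their envelopes have the same value and gradient at $y$.*

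*Proof.* The first assertion is standard, as are the facts that $\nabla\psi_\kappa$ is bounded by $1$ and is $1/\kappa$-Lipschitz. With $r=\|x-y\|$, the remainder is therefore at most $\min\{2r,r^2/(2\kappa)\}\le2\kappa^{-\nu}r^{1+\nu}$. Finally, the unique minimizer $y'$ in the definition of $\psi_\kappa(y)$ lies in $B(y,\kappa)$, and $\nabla\psi_\kappa(y)=(y-y')/\kappa$. □

Let $T\ge\tau_{\rm sum}$. A *schedule* is a finite list of consecutive intervals $J_1,\dots,J_N$, starting at $0$ and contained in $[0,T]$. Each carries a label $i\in\{0,\dots,m\}$ and has length $\tau_i$. The *cells* of the schedule are $[-T,0)$, the two halves of each $J_s$, and the remaining part of $[0,2T]$. The first and last cells have length at least $T$.

Let $\mathcal I_i$ consist of the intervals $J_s$ labelled $i$, together with the intervals into which their midpoints cut $[-T,2T]$. For a function $\xi$ that is constant on each cell, put

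$$Q_i(\xi)=\sum_{I\in\mathcal I_i}\ \min_{c\in\mathbb R}\int_I(\xi-c)^2 .$$

LEMMA 2.3. *Let $a_0,\dots,a_m\ge0$. For every schedule, and every such $\xi$ whose values on the first and last cells differ by $D$,*

$$\sum_{i=0}^ma_iQ_i(\xi)\ge\frac{D^2}{40000\,T}\Big(\sum_{i=0}^m(\tau_i^2a_i)^{1/3}\Big)^3.$$

*Proof.* By translation and homogeneity we may take the first value to be $1$ and the last to be $0$. Let $u_k$ be the boundaries between cells. Then $\xi=\sum_k\mu_k1_{[-T,u_k)}$ with $\sum_k\mu_k=1$, and $\Phi=\sum_ia_iQ_i$ is a convex quadratic function of $(\mu_k)$.

*Step 1: reduction to nonincreasing $\xi$.* Let $\xi$ minimize $\Phi$ under the additional constraints $\mu_k\ge0$. Write $\bar\xi_I$ for its mean on $I$. Then $\partial\Phi/\partial\mu_k=2U(u_k)$, where

$$U=\sum_ia_i\sum_{I\in\mathcal I_i}U_I,\qquad U_I(u)=\int_{I\cap[-T,u)}(\xi-\bar\xi_I).$$

Each $U_I$ is continuous and vanishes outside the interior of $I$. It is nonnegative because $\xi$ is nonincreasing, and it is affine on every subinterval of $I$ where $\xi$ is constant. Hence each $U_I$, and so $U$, is convex on every interval where $\xi$ is constant.

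By optimality there is $\gamma\ge0$ with $U(u_k)\ge\gamma$ for all $k$, and with equality when $\mu_k>0$. If $\mu_k=0$, then $u_k$ lies inside a maximal interval of constancy of $\xi$. At the endpoints of this interval $U$ equals $\gamma$ or $0$, so convexity gives $U(u_k)\le\gamma$. All partial derivatives of $\Phi$ are thus equal, and $\xi$ minimizes $\Phi$ on the whole hyperplane $\sum_k\mu_k=1$. It suffices to prove the inequality for this $\xi$.

*Step 2: the maximal function.* Let $\mu$ be the probability measure with mass $\mu_k$ at $u_k$. Let $M(u)$ be the supremum of $\mu(J)/|J|$ over the bounded open intervals $J$ containing $u$. The Hardy–Littlewood inequality states that $|\{M>y\}|\le3/y$. Hence

$$\int_0^T\sqrt M\le\int_0^\infty\min\{T,3y^{-2}\}\,dy=2\sqrt{3T}.\tag{2.4}$$

Let $M_s>0$ be the infimum of $M$ over the interior of $J_s$. For $I=J_s$ put $M_I=M_s$. Assign the number $M_s$ to the midpoint of $J_s$, and the number $1/T$ to the points $-T$ and $2T$. For any other $I\in\mathcal I_i$, let $M_I$ be the larger of the numbers assigned to its endpoints. With $D_I=\mu(\operatorname{int}I)$, we claim that

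$$\min_c\int_I(\xi-c)^2\ge\frac{D_I^3}{216\,M_I}\qquad(I\in\mathcal I_i).\tag{2.5}$$

For $I=J_s$ the left side equals $\tau_iD_I^2/4$, and $M_s\ge D_I/\tau_i$. This gives (2.5).

Now let $I$ be one of the other intervals, with left endpoint $p$ and $D_I>0$. Let $w$ be the length of the initial part of $I$ on which $\xi\ge\xi(p+)-D_I/3$. If $p=-T$, then $w\ge T$. If $p$ is the midpoint of $J_s$, then $w\ge\tau_i/2$ and $\mu((p,p+w])>D_I/3$. The open intervals $(p-\tau_i/2,p+w')$ with $w'>w$ contain the interior of $J_s$, so $M_s\ge D_I/(6w)$. In both cases $w\ge D_I/(6M_I)$.

By symmetry, the same bound holds for the length of the final part of $I$ on which $\xi$ is within $D_I/3$ of its last value in $I$. Every constant differs from $\xi$ by at least $D_I/6$ throughout one of these two parts. This proves (2.5).

*Step 3: summation.* Put $B_i=\sum_{I\in\mathcal I_i}\sqrt{M_I}$. By Hölder's inequality and (2.5),

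$$1=\sum_{I\in\mathcal I_i}D_I\le\Big(\sum_{I\in\mathcal I_i}\frac{D_I^3}{M_I}\Big)^{1/3}B_i^{2/3}\le\big(216\,Q_i(\xi)B_i^2\big)^{1/3}.$$

Each $M_s$ is used for at most three intervals. Thus (2.4) gives

$$\sum_i\tau_iB_i\le3\sum_s|J_s|\sqrt{M_s}+\frac{2\tau_{\rm sum}}{\sqrt T}\le(6\sqrt3+2)\sqrt T\le13\sqrt T.$$

A second application of Hölder's inequality yields

$$\Big(\sum_i(\tau_i^2a_i)^{1/3}\Big)^3\le\Big(\sum_i\frac{a_i}{B_i^2}\Big)\Big(\sum_i\tau_iB_i\Big)^2\le216\cdot169\,T\,\Phi(\xi).$$

Since $216\cdot169<40000$, the lemma follows. □

## 3. A Level Method with Separate Time Grids

Fix $x_0\in C$, and suppose that every oracle has answered once at $x_0$. Given a level $v\in\mathbb R$ and slacks $\sigma_1,\dots,\sigma_m\ge0$, put

$$\varphi_0(\zeta)=(\zeta-v)_+,\qquad\varphi_i(\zeta)=(d_i(\zeta)-\sigma_i)_+\quad(i\ge1).$$

Positive slacks will be needed only in Theorem 3.3. The *cut* produced by oracle $i$ at $y$ is the closed convex set $\{x:\varphi_i(\ell_i(y;x))=0\}$.

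The procedure $\mathrm{Run}(v,T)$ takes place in the time interval $[0,t]$, where $t=64T$. Let $K(s)$ be the intersection of $C$ with the cuts at $x_0$ and all cuts added up to and including time $s$. If $K(s)$ is empty, the run stops and *rejects* $v$. Otherwise let $z(s)$ be the projection of $x_0$ onto $K(s)$, and put

$$x(0)=x_0,\qquad x(s)=\frac1{s^2}\int_0^s2u\,z(u)\,du .$$

Oracle $i$ uses its own grid $s_k=kt/n_i$, $0\le k\le n_i$, where $n_i=\max\{1,\lfloor t/\tau_i\rfloor\}$. For $k=2,\dots,n_i$ it is called at time $s_{k-2}$ at the point

$$y_k=\frac{s_{k-2}^2\,x(s_{k-2})+(s_k^2-s_{k-2}^2)\,z(s_{k-2})}{s_k^2},$$

and the resulting cut is added at time $s_{k-1}$. The point $y_k$ is where $x(s_k)$ would be if $z$ stopped moving at the time of the call. When $n_i\ge2$ the mesh is at least $\tau_i$, so each answer arrives in time. Oracle $i$ is called at most $t/\tau_i$ times. A run that does not reject returns $x(t)$.

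THEOREM 3.1. *Let the oracles of (P) satisfy (2.1). If $\mathrm{Run}(v,T)$ rejects, then $v<f_*$. Otherwise it returns $x\in C$ with*

$$f(x)\le v+e_0(T),\qquad V_i(x)\le\sigma_i+e_i(T)\quad(i=1,\dots,m).$$

*Proof.* Each $\varphi_i$ is convex, 1-Lipschitz and nondecreasing. Put $F_i=\varphi_i\circ g_i$. By (2.1),

$$\varphi_i(\ell_i(y;x))\le F_i(x)\le\varphi_i(\ell_i(y;x))+H_i\|x-y\|^{1+\nu_i}.\tag{3.1}$$

If $v\ge f_*$, every minimizer of (P) lies in every cut, so the run does not reject.

Suppose that the run does not reject, and let $\pi(s)=\|z(s)-x_0\|^2\le R^2$. For $s\le u$ we have $z(u)\in K(s)$. The projection inequality gives

$$\|z(u)-z(s)\|^2\le\pi(u)-\pi(s).\tag{3.2}$$

This one inequality controls the motion of $z$ on all the grids at once.

Fix $i$ and drop it from the notation. Put $x_k=x(s_k)$, $y_1=x_0$, $\rho_1=\pi(s_1)^{1/2}$, and $\rho_k=(\pi(s_k)-\pi(s_{k-2}))^{1/2}$ for $k\ge2$. Then $\sum_{k=1}^n\rho_k^2\le2R^2$. For $k\ge2$,

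$$x_k-y_k=\frac1{s_k^2}\int_{s_{k-2}}^{s_k}2u\,\big(z(u)-z(s_{k-2})\big)\,du,$$

so (3.2) gives $\|x_k-y_k\|\le4\rho_k/k$. This also holds for $k=1$.

We have $x_k=(1-\theta_k)x_{k-1}+\theta_k\bar z_k$, where $1-\theta_k=(k-1)^2/k^2$ and $\bar z_k$ is a weighted mean of $z$ over $[s_{k-1},s_k]$. The cut at $y_k$ is present throughout this interval, so it contains $\bar z_k$. Convexity of $\varphi(\ell(y_k;\cdot))$ and both inequalities in (3.1) give

$$k^2F(x_k)\le(k-1)^2F(x_{k-1})+4^{1+\nu}Hk^{1-\nu}\rho_k^{1+\nu}.$$

Summing and using Hölder's inequality, we obtain

$$n^2F(x_n)\le4^{1+\nu}H\,n^{1-\nu}\,n^{(1-\nu)/2}(2R^2)^{(1+\nu)/2}.$$

Since $(1+\nu)/2\le p$ and $n\ge t/(2\tau)=32T/\tau$, it follows that

$$F(x(t))\le HR^{1+\nu}(32/n)^p\le e(T).$$

This holds for every $i$, at the same point $x(t)$. □

The multipliers enter through the search for the right level.

THEOREM 3.2. *Let the oracles of (P) satisfy (2.1), and let $\varepsilon,T>0$. There is a deterministic parallel method, using only $C$, the cones, the $\tau_i$, $\varepsilon$ and $T$, with the following properties.*

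(i) *It stops by time $\tau_{\max}+512T$. It calls oracle $i$ at most $1+512T/\tau_i$ times and never has two calls to the same oracle pending.*

(ii) *It returns a number $\alpha\le f_*$.*

(iii) *If $E_P(T)\le\varepsilon/2$, then $f_*\le\alpha+\varepsilon$, and the method also returns $x\in C$ with*

$$-\varepsilon/2\le f(x)-f_*\le3\varepsilon/2,\qquad V_i(x)\le e_i(T)\quad(i=1,\dots,m).$$

*Proof.* Take all slacks to be zero. Put $T_j=(3/4)^{j/2}T$ and $\Delta_j=(4/3)^j\varepsilon$. Let $J\ge0$ be the first index with $T_J\le\tau_{\min}$.

The method first calls all oracles at $x_0$. It lets $\alpha_J$ be the minimum of $\ell_0(x_0;\cdot)$ over the intersection of $C$ with the cuts at $x_0$ for $i\ge1$. For $j=J,\dots,1$ it performs $\mathrm{Run}(v_j,T_j)$ with $v_j=\alpha_j+\Delta_j/4$. It sets $\alpha_{j-1}=v_j$ if the level is rejected, and $\alpha_{j-1}=\alpha_j$ otherwise. Finally it returns $\alpha=\alpha_0$ and the output, if any, of $\mathrm{Run}(\alpha+\varepsilon,T)$.

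The runs last at most $64T\sum_{j\ge0}(3/4)^{j/2}<512T$ in total, which gives (i). Since $\alpha_J\le f_*$, (ii) follows from Theorem 3.1.

Assume that $E_P(T)\le\varepsilon/2$. By Lemma 2.1, $E_P(T_j)\le\Delta_j/2$. We show by downward induction that

$$f_*\le\alpha_j+\Delta_j.\tag{3.3}$$

Let $\bar x$ attain the minimum defining $\alpha_J$. Since $H_iR^{1+\nu_i}\le e_i(T_J)$, we have $f(\bar x)\le\alpha_J+e_0(T_J)$ and $V_i(\bar x)\le e_i(T_J)$. Thus (2.3) gives (3.3) for $j=J$.

Suppose that (3.3) holds for some $j\ge1$. If $v_j$ is rejected, then $\alpha_{j-1}+\Delta_{j-1}=\alpha_j+\Delta_j\ge f_*$. If it is not rejected, Theorem 3.1 and (2.3) give

$$f_*\le v_j+\Delta_j/2=\alpha_{j-1}+\Delta_{j-1}.$$

This proves (3.3). In particular $f_*\le\alpha+\varepsilon$, so the last run does not reject. The bounds on its output follow from Theorem 3.1, (2.3) and $e_0(T)\le\varepsilon/2$. □

The numbers $\tau_i$ may also be chosen artificially, to distribute the calls among the oracles.

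COROLLARY 3.1. *Let (2.1) hold and let $N_0,\dots,N_m>0$. Suppose that (P) has an $\eta$-multiplier $\lambda$ such that, with $\|\lambda_0\|=1$,*

$$\eta+\sum_{i=0}^m\|\lambda_i\|H_iR^{1+\nu_i}N_i^{-p_i}\le\varepsilon/2.$$

*Then a deterministic serial method, making at most $1+512N_i$ calls to oracle $i$, finds $\alpha$ and $x$ as in Theorem 3.2, with $V_i(x)\le H_iR^{1+\nu_i}N_i^{-p_i}$.*

*Proof.* Simulate the method of Theorem 3.2 with $T=1$ and $\tau_i=1/N_i$. □

*Remark 3.1.* The multipliers and smoothness constants need not be known in order to choose $T$. Let $T_P=\inf\{T:E_P(T)\le\varepsilon/2\}$, which is finite by Lemma 2.1. Apply Theorem 3.2 successively with $T=2^k\tau_{\min}$, $k=0,1,\dots$, reusing the answers at $x_0$. From time $\tau_{\max}+2048\max\{\tau_{\min},T_P\}$ onwards, the latest output satisfies the conclusions of (iii). This procedure has no stopping test.

A variant of the method computes terms of the sequence (1.1), in the form given by Proposition 2.1.

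THEOREM 3.3. *Let (2.1) hold and let $E_P(T)\le\varepsilon/4$. Within the bounds of Theorem 3.2(i), a method that also knows the numbers $e_i(T)$ finds an $\eta$-multiplier $\lambda$ of (P) with*

$$\eta+\sum_{i=1}^m\|\lambda_i\|e_i(T)\le\varepsilon .$$

*Proof.* Use the method of Theorem 3.2 with slacks $\sigma_i=e_i(T)\le e_i(T_j)$. The violations at stage $j$ are now at most $2e_i(T_j)$, while $2E_P(T_j)\le\Delta_j/2$. The proof of (3.3) therefore goes through with $c=2$ in (2.3), and $f_*\le\alpha+\varepsilon$.

Let $Y_i$ be the finite set of points at which oracle $i$ has answered, and put $\hat f=\max_{y\in Y_0}\ell_0(y;\cdot)$. By the construction of $\alpha$,

$$\alpha\le\min\{\hat f(x):x\in C,\ d_i(\ell_i(y;x))\le\sigma_i\ \text{ for } i\ge1,\ y\in Y_i\}.$$

Every feasible point of (P) is a Slater point of this auxiliary program. Hence there are $\mu_{iy}\ge0$ with

$$\hat f(x)+\sum_{i,y}\mu_{iy}d_i(\ell_i(y;x))\ge\alpha+\sum_{i,y}\mu_{iy}\sigma_i\qquad(x\in C).$$

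Write each $d_i$ as a maximum over a weak* compact convex set and apply the minimax theorem. We obtain $\lambda_{iy}\in S_i^+$ with $\|\lambda_{iy}\|\le\mu_{iy}$ and

$$\hat f(x)+\sum_{i,y}\lambda_{iy}(\ell_i(y;x))\ge\alpha+\sum_{i,y}\|\lambda_{iy}\|\sigma_i\qquad(x\in C).$$

This condition involves only answers already received, so the method can select such functionals. Put $\lambda_i=\sum_y\lambda_{iy}$. By (2.1), $f+\lambda g\ge\alpha+\sum_i\|\lambda_i\|\sigma_i$ on $C$. Evaluation at a minimizer shows that $\eta=f_*-\alpha-\sum_i\|\lambda_i\|\sigma_i$ is nonnegative. This $\eta$ has the required properties. □

## 4. Complexity Characterizations

A *growth bound* is a set $\Gamma$ of pairs $(\eta,\Lambda)\in[0,\infty)\times(0,\infty)^m$ in which the infimum of the numbers $\eta$ is zero. We always put $\Lambda_0=1$. Let $\mathcal P(\Gamma)$ be the class of programs (P) on $X$, with oracles satisfying (2.1), that have for every $(\eta,\Lambda)\in\Gamma$ an $\eta$-multiplier with $\|\lambda_i\|\le\Lambda_i$ for all $i\ge1$. By Proposition 2.1, every program with such oracles belongs to some class $\mathcal P(\Gamma)$. Define

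$$E_\Gamma(T)=\inf_{(\eta,\Lambda)\in\Gamma}\Big\{\eta+\sum_{i=0}^m\Lambda_ie_i(T)\Big\},\qquad\mathcal T(\varepsilon)=\inf\{T>0:E_\Gamma(T)\le\varepsilon\}.$$

THEOREM 4.1. *Let $X$ be infinite dimensional, let $\Gamma$ be any growth bound and let $\varepsilon>0$. Let $T_{\rm par}(\varepsilon)$ be the infimum of the times in which a parallel method can be $\varepsilon$-accurate on $\mathcal P(\Gamma)$. Then, whether or not randomization is allowed,*

$$\frac{\mathcal T(\varepsilon)}{512}\le T_{\rm par}(\varepsilon)\le\tau_{\max}+512\,\mathcal T(\varepsilon/2).$$

*The lower bound holds already for scalar inequality constraints.*

*Proof.* The upper bound follows from Theorem 3.2, since $E_P\le E_\Gamma$ on $\mathcal P(\Gamma)$. For the lower bound, let a randomized method be $\varepsilon$-accurate in time $T>0$. We construct two programs in $\mathcal P(\Gamma)$ whose values differ by $E_\Gamma(512T)$ and which the method usually cannot tell apart. Put $\rho=R/4$ and $c_i=e_i(512T)$.

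*Step 1: the functions.* Call $i$ *fast* if $\tau_i\le T$. For fast $i$ let $\delta_i=\tau_i/(2T)\le1/2$ and $n_i=\lfloor1/\delta_i\rfloor$, and define the blocks

$$I_{ik}=[(k-1)\tau_i/2,\ k\tau_i/2),\qquad1\le k\le n_i.$$

Let $0=t_0<\dots<t_J=T$ list $0$, $T$ and all endpoints of blocks. Put $\mu_j=(t_j-t_{j-1})/T$. Fix an infinite orthonormal sequence in $X$ with first term $b_0$. Distinct further terms $b_1,\dots,b_J$ will be selected in Step 3. Set

$$u=\sum_{j=1}^J\sqrt{\mu_j}\,b_j,\qquad v_{ik}=\delta_i^{-1/2}\sum_{j:\,[t_{j-1},t_j)\subset I_{ik}}\sqrt{\mu_j}\,b_j .$$

These are unit vectors, and $\langle v_{ik},u\rangle=\sqrt{\delta_i}$. Put $D_i=\rho\sqrt{\delta_i}/2$ and $\kappa_i=\rho\delta_i^{3/2}/12$. Then $4(n_i+1)\kappa_i\le D_i$. For $\beta\in\{0,1\}$ define

$$\psi_i^\beta(x)=\max\Big\{\max_{k\le n_i}\big(-\langle v_{ik},x\rangle-4k\kappa_i\big),\ -(1+\beta)D_i\Big\},\qquad q_i^\beta=\frac{c_i}{D_i}\big((\psi^\beta_i)_{\kappa_i}+D_i\big).$$

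By Lemma 2.2, the linearizations of $q_i^\beta$ satisfy (2.1), because

$$\frac{2c_i}{D_i\kappa_i^{\nu_i}}=\frac{16\cdot48^{\nu_i}}{256^{p_i}}H_i\le H_i.$$

If $i$ is not fast, let $q_i^\beta$ be the constant $-\beta c_i$. In both cases $q_i^\beta$ has minimum $-\beta c_i$, attained on the whole line $\rho u+\mathbb Rb_0$.

*Step 2: the programs.* Let $r(x)=\langle b_0,x\rangle/\rho$ and $C=\{x:\|x\|\le R/2,\ 0\le r(x)\le1\}$. Put $\omega=E_\Gamma(512T)-c_0\ge0$. Let $(P^\beta)$ have $S_i=\mathbb R_+$ and

$$f=q_0^\beta-\omega r,\qquad g_i=q_i^\beta+c_ir\quad(i\ge1).$$

In $(P^0)$ feasibility forces $r=0$. Its value is $0$, attained at $\rho u$. For $(\eta,\Lambda)\in\Gamma$ and $x\in C$,

$$f(x)+\sum_{i\ge1}\Lambda_ig_i(x)\ge r(x)\Big(\sum_{i\ge1}\Lambda_ic_i-\omega\Big)\ge-\eta.$$

Thus $(P^0)\in\mathcal P(\Gamma)$.

In $(P^1)$ the point $\rho u+\rho b_0$ is feasible and minimizes $f$ over all of $C$. Hence $0$ is a $0$-multiplier, $(P^1)\in\mathcal P(\Gamma)$, and the value is $-c_0-\omega=-E_\Gamma(512T)$.

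*Step 3: hiding $\beta$.* Only calls to a fast oracle $i$ at times $s\le T-\tau_i$ are answered by time $T$. If such an $s$ lies in $I_{ik}$, then

$$(k+1)\tau_i/2\le s+\tau_i\le T,$$

and in particular $k+1\le n_i$. Define the *ideal run* by answering this call with $\psi_i^\beta$ replaced by

$$\max_{l\le k+1}\big(-\langle v_{il},\cdot\rangle-4l\kappa_i\big).\tag{4.1}$$

The ideal run does not depend on $\beta$. An answer arriving at time $s'$ involves only those $b_j$ with $t_j\le s'$. By induction on time, in steps of $\tau_{\min}$, the calls made before time $t_j$ depend only on the seed and on $b_1,\dots,b_{j-1}$.

We can therefore choose $b_1,\dots,b_J$ successively. The points submitted before time $t_j$ form a finite random set, and an orthonormal sequence converges weakly to zero. Choose $b_j$ so far along the sequence that, with probability at least $1-1/(10J)$, all these points $y$ satisfy $|\langle b_j,y\rangle|\le\kappa_i/\sqrt J$ for every fast $i$. Let $\Omega$ be the event that this holds for all $j$. Its probability is at least $9/10$.

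On $\Omega$, consider an answered call to oracle $i$, made at a point $y$ at a time in $I_{ik}$. Then $|\langle v_{il},y\rangle|\le\kappa_i$ for all $l\ge k+1$. On $B(y,\kappa_i)$, the affine piece of $\psi_i^\beta$ with index $k+1$ is thus at least $-(4k+6)\kappa_i$. All later pieces are at most this number there. So is the constant piece, since $D_i\ge4(k+2)\kappa_i$. Hence $\psi_i^\beta$ agrees with (4.1) on this ball, and by Lemma 2.2 the ideal answer is the true one. By induction on time, the runs on $(P^0)$ and $(P^1)$ both coincide with the ideal run on $\Omega$.

Since $1/3+1/3+1/10<1$, there is a seed in $\Omega$ for which the method succeeds on both programs. One interval of length $\varepsilon$ then contains both values. Therefore $E_\Gamma(512T)\le\varepsilon$, and $\mathcal T(\varepsilon)\le512T$. □

For fixed $m$ we obtain a converse to Corollary 3.1, and so a description of all sufficient allocations of calls.

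COROLLARY 4.1. *Let $X$ be infinite dimensional. Suppose that a possibly randomized method is $\varepsilon$-accurate on $\mathcal P(\Gamma)$ and always makes at most $N_i\ge1$ calls to oracle $i$. Then*

$$\inf_{(\eta,\Lambda)\in\Gamma}\Big\{\eta+\sum_{i=0}^m\Lambda_iH_iR^{1+\nu_i}\big(512(m+1)N_i\big)^{-p_i}\Big\}\le\varepsilon .$$

*Proof.* With $\tau_i=1/N_i$, the calls can be made one after another in time $m+1$. The preceding proof gives $E_\Gamma(512(m+1))\le\varepsilon$. □

For smooth data and deterministic methods, we now determine the total serial time with no factor depending on $m$. Call $\Gamma$ *nondecreasing* if it is a sequence $(\eta_n,\Lambda_n)$ with $\eta_n\to0$ and $\Lambda_{n,i}\le\Lambda_{n+1,i}$ for all $n,i$. Let $n(\varepsilon)$ be the first $n$ with $\eta_n\le\varepsilon$. Put $\Lambda_i(\varepsilon)=\Lambda_{n(\varepsilon),i}$ and

$$\mathcal S(\varepsilon)=\frac R{\sqrt\varepsilon}\Big(\sum_{i=0}^m\big(\tau_i^2\Lambda_i(\varepsilon)H_i\big)^{1/3}\Big)^{3/2}.$$

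THEOREM 4.2. *Let $X$ be infinite dimensional, let $\nu_i=1$ for all $i$, let $\Gamma$ be nondecreasing and let $\varepsilon>0$. Let $T_{\rm ser}(\varepsilon)$ be the infimum of the times in which a deterministic serial method can be $\varepsilon$-accurate on $\mathcal P(\Gamma)$. Then*

$$\frac{\mathcal S(\varepsilon)}{4000}-\tau_{\rm sum}\le T_{\rm ser}(\varepsilon)\le\tau_{\rm sum}+512\,\mathcal S(\varepsilon/4).$$

*The lower bound holds already for a convex quadratic objective and scalar convex quadratic constraints.*

*Proof.* [Upper bound] Put $a_i=\Lambda_i(\varepsilon/4)H_i$ and $W=\sum_i(\tau_i^2a_i)^{1/3}$. The choice

$$N_i=2R\sqrt{W/\varepsilon}\,(a_i/\tau_i)^{1/3}$$

gives $\sum_ia_iR^2/N_i^2=\varepsilon/4$ and $\sum_i\tau_iN_i=\mathcal S(\varepsilon/4)$. Apply Corollary 3.1.

[Lower bound] Now put $\Lambda_i=\Lambda_i(\varepsilon)$, $a_i=\Lambda_iH_i$ and $W=\sum_i(\tau_i^2a_i)^{1/3}$. It suffices to show that no deterministic serial method is $\varepsilon$-accurate in a time $T$ with $\tau_{\rm sum}\le T<\mathcal S(\varepsilon)/4000$. Suppose that one is. Put $\rho=R/4$ and $h=\rho/\sqrt{2T}$.

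*Step 1: the programs.* Write $X=Y\times\mathbb R^m$, and let $C=B_Y(0,\rho)\times[0,\rho/\sqrt m]^m$. Its diameter is less than $R$. Suppose that we are given a schedule, and orthonormal vectors $b_A\in Y$ indexed by all its cells $A$ except the first. For $x\in Y$, let $\xi_x$ equal $h$ on the first cell and $\langle b_A,x\rangle/\sqrt{|A|}$ on each other cell $A$. Let $A_*$ be the last cell. For $\beta\in[0,1]$ define

$$q_i^\beta(x)=\frac{H_i}3\Big(Q_i(\xi_x)+\beta\int_{A_*}\xi_x^2\Big).$$

Almost every point lies in at most two members of $\mathcal I_i$, and $\int(\xi_x-\xi_{x'})^2\le\|x-x'\|^2$. Hence the linearizations of $q_i^\beta$ satisfy (2.1). Also $0\le q_i^\beta\le2H_i\rho^2$ on $B_Y(0,\rho)$.

Put $t_i(y)=2\sqrt m\,H_i\rho\,y_i$, which ranges over $[0,2H_i\rho^2]$ on $C$. Let $(P^\beta)$ have $S_i=\mathbb R_+$ and

$$f(x,y)=q_0^\beta(x)+\sum_{i\ge1}\Lambda_it_i(y),\qquad g_i(x,y)=q_i^\beta(x)-t_i(y).$$

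Its value is

$$\phi(\beta)=\min_{\|x\|\le\rho}\sum_{i=0}^m\Lambda_iq_i^\beta(x),$$

and $(\Lambda_1,\dots,\Lambda_m)$ is a $0$-multiplier. Since $f\ge0$ on $C$, the vector $0$ is a $\phi(\beta)$-multiplier. As $\Gamma$ is nondecreasing, it follows that

$$(P^\beta)\in\mathcal P(\Gamma)\quad\text{whenever }\phi(\beta)\le\eta_k\text{ for all }k<n(\varepsilon).\tag{4.2}$$

*Step 2: the adversary.* We build the schedule from the calls that are answered by time $T$. When the method calls oracle $i$ at $(x,y)$, append an interval $J_s$ labelled $i$. Choose the vectors for its two halves orthogonal to all earlier vectors and to the $Y$-components of all points submitted so far, including $x$. At the end, choose $b_{A_*}$ in the same way.

Whatever happens later, $\xi_x$ vanishes from the start of $J_s$ onwards. The members of $\mathcal I_i$ lying in that region, and the term containing $\beta$, contribute nothing to the value or gradient of $q_i^\beta$ at $x$. Every other member of $\mathcal I_i$ ends no later than the midpoint of $J_s$ and is already determined, together with the vectors of its cells. The call can therefore be answered at once, and the answer is correct for every $\beta$. Thus the method has the same run on all the programs $(P^\beta)$.

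*Step 3: the values.* The point $x=h\sum_A\sqrt{|A|}\,b_A$ has norm $\rho$ and satisfies $\xi_x\equiv h$. Hence $\phi(0)=0$.

Now take $\beta=1$ and any $x$. If $\xi_x\le h/2$ on $A_*$, Lemma 2.3 gives

$$\sum_i\Lambda_iq_i^1(x)\ge\frac{h^2W^3}{480000\,T}.$$

Otherwise the left side is at least $Th^2\sum_ia_i/12$. This is larger, since Hölder's inequality gives $W^3\le\tau_{\rm sum}^2\sum_ia_i\le T^2\sum_ia_i$. As $h^2=R^2/(32T)$, we conclude that

$$\phi(1)\ge\frac{R^2W^3}{(4000\,T)^2}>\varepsilon .$$

The function $\phi$ is Lipschitz, and the finitely many $\eta_k$ with $k<n(\varepsilon)$ all exceed $\varepsilon$. Hence some $\beta$ satisfies both $\phi(\beta)>\varepsilon$ and the condition in (4.2). The method has the same run on $(P^0)$ and $(P^\beta)$, so it fails on one of them. □

Theorem 4.2 gives the second expression in (1.2). Denote the first by $\mathcal Q(\varepsilon)$. For $\nu_i=1$ and nondecreasing $\Gamma$, the definitions give $\mathcal Q(\varepsilon)\le\mathcal T(\varepsilon)\le\mathcal Q(\varepsilon/2)$. The first expression therefore follows from Theorem 4.1.

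*Remark 4.1.* The same arguments apply to the minimization over $C$ of a sum $F_1+\dots+F_m$ of real functions satisfying (2.1) with $\nu_i=1$. In infinite dimensions, the optimal total number of calls for a deterministic method is

$$R\,\varepsilon^{-1/2}\Big(\sum_{i=1}^mH_i^{1/3}\Big)^{3/2},$$

up to absolute factors and an additive $O(m)$. For equal constants this is a result of [15], where randomization is shown to do better.

For the lower bound, take $F_i=q_i^\beta$ in the last proof. For the upper bound, put $t_i=\ell_i(x_0;x)+\sqrt mH_iRy_i$ with $y\in[0,R/\sqrt m]^m$. Apply Corollary 3.1 to the minimization of the known affine function $\sum_it_i$ subject to $F_i(x)\le t_i$. This program has the same value and the $0$-multiplier $(1,\dots,1)$.

In the following examples all $\nu_i$ equal $1$ and $\varepsilon\downarrow0$. Implied constants may depend on $m$, $R$ and the $H_i$. The complexities refer to the class $\mathcal P(\Gamma)$ in infinite dimensions.

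EXAMPLE 4.1. Consider

$$\text{Minimize } -x_1\quad\text{subject to } x_i^2-x_{i+1}\le0\ \ (i<m),\quad x_m^2\le0,\quad x\in[-1,1]^m.$$

The origin is the only feasible point. With $\lambda_0=1$ the Lagrangian is $\sum_{i=1}^m(\lambda_ix_i^2-\lambda_{i-1}x_i)$, so there is no $0$-multiplier. Completing squares shows that $\lambda_{n,i}=n^{2^i-1}$ defines an $\eta_n$-multiplier with $\eta_n=m/(4n)$.

For this growth bound, Theorems 4.1 and 4.2 give complexities of order

$$\sum_{i=0}^m\tau_i\,\varepsilon^{-2^{i-1}}.$$

A method that always waits for all oracles at each step needs time of order $\tau_{\max}\varepsilon^{-2^{m-1}}$, by Theorem 4.1 with equal times. In contrast, Corollary 3.1 evaluates the objective only $O(\varepsilon^{-1/2})$ times.

EXAMPLE 4.2. Minimize $-x_3$ subject to $x_1^2\le0$ and $x_2^2\le0$, over

$$C=\{x\in\mathbb R^3:x_3^2\le x_1x_2,\ 0\le x_1,x_2\le1\}.$$

On $C$ the Lagrangian is at least $-x_3+2\sqrt{\lambda_1\lambda_2}\,x_3^2$. Hence every $\lambda\in(0,\infty)^2$ is an $\eta$-multiplier with $\eta=1/(8\sqrt{\lambda_1\lambda_2})$. For the set $\Gamma$ of all these pairs,

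$$E_\Gamma=e_0+(e_1e_2)^{1/4}.$$

The parallel complexity is thus of order $\tau_0\varepsilon^{-1/2}+\sqrt{\tau_1\tau_2}\,\varepsilon^{-1}$. Here the freedom in choosing the multiplier sequence lets a fast oracle compensate for a slow one.

We close with the conic-convex program treated in [6]:

$$\text{(CCP)}\qquad\text{Minimize } f(x)\quad\text{subject to } x\in K,\quad Ax=b.$$

Here $K\subset X$ is a closed convex cone, $A\ne0$ is a bounded linear operator into a Hilbert space, and $f$ has an oracle satisfying (2.1). Suppose that a minimizer $a$ lies in a known closed ball of diameter $R$. By [6, Corollary 3.2] and the argument of Proposition 2.1(iii), for every $\varepsilon>0$ there are $\lambda,u,w$ with

$$u\in\partial_\varepsilon f(a),\qquad w\in N_K^\varepsilon(a),\qquad R\|u+w-A^*\lambda\|\le\varepsilon .\tag{4.3}$$

COROLLARY 4.2. *Suppose that (4.3) holds with $\|\lambda\|\le L$ and $\|w\|\le M$, where $L$ and $M$ are known. Then the value of (CCP) can be enclosed in an interval of length $14\varepsilon$ using*

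- *$O\big(1+(H_0R^{1+\nu_0}/\varepsilon)^{1/p_0}\big)$ calls to the oracle of $f$,*
- *$O(1+R\|A\|L/\varepsilon)$ applications of $A$ and $A^*$, and*
- *$O(1+RM/\varepsilon)$ projections onto $K$.*

*The implied constants are absolute.*

*Proof.* Let $C$ be the ball, and put $g_1(x)=\|Ax-b\|^2$ and $g_2(x)=\operatorname{dist}(x,K)^2$. Their linearizations satisfy (2.1) with $\nu_1=\nu_2=1$, $H_1=\|A\|^2$ and $H_2=1$. For $x\in C$, (4.3) gives

$$f(x)\ge f_*-3\varepsilon-L\|Ax-b\|-M\operatorname{dist}(x,K)\ge f_*-5\varepsilon-\frac{L^2}{4\varepsilon}g_1(x)-\frac{M^2}{4\varepsilon}g_2(x).$$

Apply Corollary 3.1 at accuracy $14\varepsilon$, taking for $N_0,N_1,N_2$ the three expressions inside the $O(\cdot)$ symbols. □

## References

1. Chen, Y., Lan, G., Ouyang, Y. and Zhang, W. (2019), Fast bundle-level methods for unconstrained and ball-constrained convex optimization, *Computational Optimization and Applications*, 73, 159–199.
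2. Deng, Q., Lan, G. and Lin, Z. (2024), Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.
3. Guzmán, C. and Nemirovski, A. (2015), On lower complexity bounds for large-scale smooth convex optimization, *Journal of Complexity*, 31, 1–14.
4. Iutzeler, F., Malick, J. and de Oliveira, W. (2020), Asynchronous level bundle methods, *Mathematical Programming*, 184, 319–348.
5. Jeyakumar, V., Lee, G.M. and Dinh, N. (2003), New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs, *SIAM Journal on Optimization*, 14, 534–547.
6. Jeyakumar, V., Wu, Z.Y., Lee, G.M. and Dinh, N. (2006), Liberating the subgradient optimality conditions from constraint qualifications, *Journal of Global Optimization*, 36, 127–137.
7. Kovalev, D. and Borodich, E. (2024), On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv preprint.
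8. Lan, G. (2015), Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Mathematical Programming*, 149, 1–45.
9. Lan, G. (2016), Gradient sliding for composite optimization, *Mathematical Programming*, 159, 201–235.
10. Lan, G. and Ouyang, Y. (2022), Accelerated gradient sliding for structured convex optimization, *Computational Optimization and Applications*, 82, 361–394.
11. Lemaréchal, C., Nemirovskii, A. and Nesterov, Y. (1995), New variants of bundle methods, *Mathematical Programming*, 69, 111–147.
12. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester.
13. Thibault, L. (1997), Sequential convex subdifferential calculus and sequential Lagrange multipliers, *SIAM Journal on Control and Optimization*, 35, 1434–1444.
14. Tyurin, A. and Richtárik, P. (2023), Optimal time complexities of parallel stochastic optimization methods under a fixed computation model, *Advances in Neural Information Processing Systems*, 36.
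15. Woodworth, B. and Srebro, N. (2016), Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29.
16. Woodworth, B., Wang, J., Smith, A., McMahan, B. and Srebro, N. (2018), Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, *Advances in Neural Information Processing Systems*, 31.
17. Zălinescu, C. (2002), *Convex Analysis in General Vector Spaces*, World Scientific, Singapore.
18. Zhang, H., Chen, L., Xu, J. and Zhang, J. (2024), Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.
19. Zhang, J. and Jaillet, P. (2025), Multi-timescale gradient sliding for distributed optimization, arXiv preprint.
20. Zhang, Z. and Lan, G. (2022), Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.
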